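# Local Sliding-Mode Feedback Tolerates F Malicious Agents in Undirected Networks at the Optimal Connectivity 2F+1

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies leader-following control of uncertain first-order agents when up to $F$ of them move arbitrarily and broadcast arbitrary messages, each message being the same for all neighbors. A memoryless sliding-mode controller is designed whose link weights are computed from relative measurements, in a number of broadcast rounds that depends only on $F$. The undirected graph may switch arbitrarily, provided that every agent not adjacent to the leader always has $2F+1$ disjoint paths to it. Under bounded uncertainty and leader velocity, and with a common gain proportional to the number of agents, the remaining agents track the leader exactly after a finite time. Exactness assumes instantaneous message exchange; under sampling, the ultimate error is at most proportional to the latency. On fixed graphs the path condition is necessary for every controller. A much simpler law with one broadcast round needs $4F^2+F+1$ paths. For continuous local laws, and for signum couplings with constant symmetric gains, no fixed number of paths suffices.

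## 1. Introduction

Teams of vehicles and other networked agents must keep following their reference when some members malfunction. Khalili et al. (2015) combined a signum-based tracking law with local diagnosis and adaptive accommodation of process and actuator faults. Their scheme relies on each faulty agent repairing itself and continuing to report truthfully. An agent that loses control authority, or whose software is corrupted, can lead the team away from the leader. It is natural to ask how much redundancy a local feedback law needs to withstand $F$ such agents.

The literature offers two answers. If information is carried across the whole network and decoded, connectivity $2F+1$ suffices. This has been achieved by flooding (Dolev, 1982; Bonomi et al., 2019), by observers built on a global model (Sundaram and Hadjicostis, 2011; Pasqualetti et al., 2012), and by network codes (Wang et al., 2010).

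If each agent acts only on the present states near it, the standard method is to discard extreme values. This requires graph *robustness* (LeBlanc et al., 2013), and it can fail even when the connectivity is about half the number of agents (Zhang and Sundaram, 2012). Leader-following versions (Usevitch and Panagou, 2020; Rezaee et al., 2021) and versions with boundedly many relay hops (Su and Vaidya, 2017; Yuan and Ishii, 2024) need conditions of the same type. Signum couplings with constant gains limit the influence of stubborn agents under conditions on edge cuts (Ben-Ameur et al., 2016; Franceschelli et al., 2017). To the best of our knowledge, no memoryless law of bounded radius was known to work under a connectivity requirement independent of the network size.

This paper shows that, for undirected graphs and broadcast faults, local memoryless feedback needs no extra connectivity. The agents keep their extreme neighbors, and they limit the *total* force that any one agent can exert on the others. A baseline controller with one broadcast round works at connectivity $4F^2+F+1$ (Theorem 1). The main controller works at connectivity $2F+1$ (Theorem 2). It uses $O(F^{15})$ rounds whatever the size and degrees of the network, so it settles what is possible but is not a practical design. Both controllers need a common gain proportional to the number of agents. An adaptive inner loop additionally accommodates process and actuator faults in any number of agents (Theorem 3). Theorem 4 gives the corresponding impossibility results.

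## 2. Graph Theory Notation

A *network* consists of an undirected graph on the agent set $\mathcal V=\{1,\dots,M\}$ and a set $\mathcal R\subseteq\mathcal V$ of *pinned* agents, which sense the leader. For $A\subseteq\mathcal V$, let $N(A)$ be the set of agents outside $A$ that have a neighbor in $A$.

The network is *$K$-connected to the leader* if

$$|N(A)|\ge K\quad\text{for every nonempty }A\subseteq\mathcal V\setminus\mathcal R. \tag{1}$$

By Menger's theorem, this means that each unpinned agent has $K$ internally disjoint paths to the leader. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm.

## 3. Problem Formulation

We use the agent model of Khalili et al. (2015),

$$\dot x_i=\phi_i(x_i)+u_i+\eta_i(x_i,t)+\beta_i(t-T_i)f_i(x_i,u_i). \tag{2}$$

Here $\phi_i$ is known and continuous, $\eta_i$ is the modeling uncertainty, and the unit step $\beta_i$ switches on the fault $f_i$ at an unknown time $T_i$. The leader has state $x^r(t)$. All designs act separately on each state component, so we take $x_i\in\mathbb R$.

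**Assumption 1.** The signal $x^r$ is Lipschitz, and $|\eta_i|\le\bar\eta$ and $|\dot x^r|\le\kappa_0$ for known constants. We set $\bar d=\bar\eta+\kappa_0$.

**Assumption 2.** There is an unknown set $\mathcal B$ of at most $F$ *failed* agents, where $F\ge1$ is known. Their motions and messages are arbitrary, and they may be pinned and may collude. All neighbors of an agent sense the same state and receive the same broadcasts from it, and they know its label.

**Assumption 3.** The network may change arbitrarily with time, but at every instant it is $K$-connected to the leader.

Assumption 2 is the usual malicious model (LeBlanc et al., 2013). The agents in $\mathcal H=\mathcal V\setminus\mathcal B$ are called *regular*. Except in Section 6.3, regular agents have $f_i=0$. The tracking error is $s=(x_i-x^r)_{i\in\mathcal H}$.

Agent $i$ measures $x_j-x_i$ for each neighbor $j$, and it measures $x^r-x_i$ if it is pinned. It applies

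$$u_i=-\phi_i(x_i)+\kappa v_i,\qquad \kappa>0. \tag{3}$$

At each instant, $v_i$ is computed afresh in a fixed number of broadcast rounds. A message of the wrong format or excessive size is treated as empty. Such a law is *local of radius $r$* if, whenever the prescribed messages are sent, $v_i$ depends only on the labels, links, states and leader measurements within $r$ hops of $i$.

Our laws are discontinuous, and solutions are understood by convexification (Filippov, 1988). For $\delta>0$, take the closed convex hull of all vectors $v=(v_i)_{i\in\mathcal H}$ that the law can produce from errors within $\delta$ of $s$, under any admissible network and any behavior of $\mathcal B$. Let $\mathcal K(s)$ be the intersection of these sets over $\delta$. The results hold for every absolutely continuous trajectory with $v(t)\in\mathcal K(s(t))$ almost everywhere. This includes all Filippov solutions.

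The design objective is to guarantee, in every admissible situation,

$$s^Tv\le-\tfrac12\|s\|_\infty,\qquad \|v\|_\infty\le\bar v:=(2F+1)^2. \tag{4}$$

These inequalities are preserved by convex combinations and limits, so they then hold on $\mathcal K(s)$.

**Lemma 1.** Suppose that Assumption 1 and (4) hold, and that $\kappa\ge4M\bar d$. Then

$$s(t)=0\quad\text{for all }t\ge4\sqrt M\,\|s(0)\|/\kappa. \tag{5}$$

If instead $v(t)\in\mathcal K(\hat s(t))$, where $\|\hat s(t)-s(t)\|_\infty\le\nu$ for all large $t$, then

$$\limsup_{t\to\infty}\|s(t)\|\le\sqrt M\,(4M\bar v+2)\,\nu. \tag{6}$$

*Proof.* We have $\dot s=\kappa v+d$ with $\|d\|_\infty\le\bar d$. Applying (4) at $\hat s$ gives $s^Tv\le-\frac12\|s\|_\infty+(M\bar v+\frac12)\nu$. Also $s^Td\le M\bar d\|s\|_\infty\le\frac\kappa4\|s\|_\infty$. Hence

$$\frac{d}{dt}\frac{\|s\|^2}{2}\le-\frac{\kappa}{4\sqrt M}\|s\|+\kappa\big(M\bar v+\tfrac12\big)\nu.$$

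This yields (6), and it yields (5) when $\hat s=s$. $\square$

**Remark 1.** Suppose that the control is computed from a common snapshot that is at most $h$ seconds old, including the time spent on messages. Then (6) applies with $\nu=(\kappa\bar v+\bar d)h$.

## 4. Baseline Controller Design

Order all agents by their states, breaking ties by labels, and write $j\succ i$ if $j$ is above $i$. The *span* of a link is the difference between the positions of its endpoints in this order. Spans are used only in the analysis.

Both controllers have the form

$$v_i=\sum_{j\succ i}w_{ij}-\sum_{j\prec i}w_{ij}-P\chi_i\,\mathrm{sgn}(x_i-x^r). \tag{7}$$

The sums run over neighbors, and $\chi_i$ equals $1$ for pinned agents and $0$ otherwise. The weights are nonnegative, with $w_{ij}=w_{ji}$ for regular $i$ and $j$.

*Shortlists of size $m$.* Each agent broadcasts two lists of labels: the $m$ highest of its neighbors above it, and the $m$ lowest of its neighbors below it. If there are fewer than $m$, it lists them all. A link with $i\succ j$ is *retained* if $j$ is on the lower list of $i$ and $i$ is on the upper list of $j$.

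Only retained links get a nonzero weight. Since the lists are broadcast, a failed agent has at most $m$ retained links to regular agents in each direction.

To verify (4), we decompose the error into levels, as is customary for total variation. Let $I$ be the smallest interval containing $x^r$ and all regular states. Its length satisfies $|I|\ge\|s\|_\infty$. Consider a level $\ell\in I$ different from these finitely many values. Let $S=S(\ell)$ be the nonempty set of regular agents that $\ell$ separates from the leader, and define

$$D(\ell)=-\mathrm{sgn}(\ell-x^r)\sum_{i\in S}v_i.$$

Agent $i$ belongs to $S(\ell)$ for a set of levels of length $|s_i|$. Therefore

$$-s^Tv=\int_I D(\ell)\,d\ell. \tag{8}$$

A link is *crossing* if it joins $S$ to $\mathcal H\setminus S$. The forces inside $S$ cancel, so

$$D(\ell)=P\,|S\cap\mathcal R|+W+Y-X. \tag{9}$$

Here $W$ is the total weight of the crossing links. The terms $Y$ and $X$ are the total weights with which failed agents pull members of $S$ toward the leader and away from it, respectively.

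**Lemma 2.** Suppose that a crossing link is not retained. Then one of its endpoints has a full list of $m$ agents such that its link to each regular agent on that list is crossing and has larger span.

*Proof.* Let the link be $\{i,j\}$ with $x_i>\ell>x_j$. If $i$ omitted $j$, its lower list consists of $m$ agents below $j$. If $j$ omitted $i$, its upper list consists of $m$ agents above $i$. $\square$

The *baseline controller* is (3), (7) with $m=4F$, $P=4F^2+1$, and weight $1$ on every retained link. It uses one broadcast round and only comparisons of states.

**Theorem 1.** Let Assumptions 1–3 hold with $K=4F^2+F+1$. Then the baseline controller satisfies (4). Consequently, (5) and (6) hold if $\kappa\ge4M\bar d$.

*Proof.* By (7), $|v_i|\le m+P=\bar v$. By (8), it suffices to show that $D(\ell)\ge1$. By symmetry we take $\ell>x^r$.

We have $X\le\min\{4F^2,F|S|\}$. If $S$ contains a pinned agent, (9) gives the claim. Otherwise, since all weights are integers, it suffices to derive a contradiction from $W\le X$.

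Choose agents called *hubs* as follows. As long as some non-retained crossing link avoids all previous hubs, take such a link of largest span. The next hub is the endpoint provided by Lemma 2.

The list of the $k$th hub contains at most $F$ failed agents and at most $k-1$ earlier hubs. This hub therefore has at least $3F-k+1$ crossing links of larger span that avoid the earlier hubs. By maximality, these links are retained. The links obtained for different hubs are distinct. Since

$$1+2+\dots+3F>4F^2\ge W,$$

there are fewer than $3F$ hubs, and each accounts for at least one retained crossing link.

Let $C$ consist of the hubs, together with the endpoint outside $S$ of every retained crossing link that avoids all hubs. Then $C$ meets every crossing link, and $|C|\le W\le4F^2$. It follows that $N(S\setminus C)\subseteq C\cup\mathcal B$ has fewer than $K$ elements. By (1), $S\subseteq C$. Thus all members of $S$ are hubs, and $|S|<3F$.

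Being a hub, each $i\in S$ lists at least $3F$ regular agents outside $S$. The agents above $i$ lie in $S\cup\mathcal B$, so there are fewer than $4F$ of them. Hence each of these listed agents lists $i$ in return. This gives $W\ge3F|S|>X$, a contradiction. $\square$

## 5. Distributed Certification

In this section and the next, $K=2F+1$ and the shortlists have size $m=3F$.

The main controller gives all agents nearly equal budgets of force. With exactly equal budgets, the failed agents could hold a group of at most $F$ regular agents in a tie. The following test is used to break that tie. It is a form of the message-cover test of Su and Vaidya (2017).

A *record* $(\pi,\delta)$ consists of a sequence of labels and a claimed displacement. Agent $i$ forms

$$\mathcal P_i^1=\{((j),\,x_j-x_i):\ j\text{ listed by }i\}.$$

For $k=1,\dots,F-1$, each agent $j$ broadcasts $\mathcal P_j^k$, and agent $i$ forms

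$$\mathcal P_i^{k+1}=\mathcal P_i^1\cup\{((j,\pi),\,x_j-x_i+\delta):\ j\text{ listed by }i,\ (\pi,\delta)\in\mathcal P_j^k\}.$$

The permitted size of $\mathcal P_j^k$ is $\sum_{l=1}^k(6F)^l$ records, which does not depend on the network.

*Certification decision scheme.* Agent $i$ *certifies a lower agent* if no set of at most $F$ labels meets $\pi$ for every $(\pi,\delta)\in\mathcal P_i^F$ with $\delta<0$. It *certifies a higher agent* if the same holds with $\delta>0$.

**Lemma 3.** Let Assumptions 2 and 3 hold with $K=2F+1$. Let $\ell>x^r$, and suppose that $S=S(\ell)$ has at most $F$ members, none of them pinned. Then:

1. the highest member of $S$ does not certify a higher agent;
2. every member of $S$ certifies a lower agent.

For $\ell<x^r$, the same holds with the two directions exchanged.

*Proof.* By induction on $k$, a record held by a regular agent that contains only regular labels gives the true displacement to its last agent. The highest member of $S$ is the highest regular agent. Hence $\mathcal B$ meets all its records with $\delta>0$, which proves the first claim.

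For the second claim, fix $i\in S$ and a set $Z$ of at most $F$ labels. Let $A\subseteq S$ consist of $i$ and all agents reachable from it by steps to listed agents in $S\setminus Z$. Each member of $A$ is reachable in at most $F-1$ steps.

Suppose that every agent listed by a member of $A$ lies in $A\cup Z\cup\mathcal B$. This set has at most $3F$ elements, including the listing agent itself. So no list of a member of $A$ is full, and these lists contain all neighbors. Then $N(A)\subseteq Z\cup\mathcal B$, which contradicts (1).

Therefore some member of $A$ lists a regular agent $j\notin A\cup Z$. By the definition of $A$, we have $j\notin S$, so $x_j<\ell<x_i$. The resulting path has at most $F$ steps and gives a record with $\delta<0$ that avoids $Z$. $\square$

## 6. Fault-Tolerant Controller Module

### 6.1 Negotiation of the Weights

Each agent has *bidding slots*, directed toward lower neighbors, and *receiving slots*, directed toward higher neighbors. It has $F+2$ bidding slots if it certifies a lower agent, and $F+1$ otherwise. It has $F+2$ receiving slots if it certifies a higher agent, and $F+1$ otherwise.

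These numbers are chosen because

$$(F+1)^2=F(F+2)+1.$$

In each direction, any $F+1$ regular agents have more slots than all failed agents together.

The slots are paired by the salary-adjustment process of Crawford and Knoer (1981). We add restarts and exclusions to limit the harm done by failed bidders. Set

$$\varepsilon=\frac1{12F^2},\qquad Q=\frac{2(F+1)^2}{\varepsilon},\qquad \Lambda=m(F+2)(Q+1),\qquad T=(F+2)\Lambda Q.$$

An *offer* of agent $i$ is a triple $(j,\tau,c)$. Here $\{i,j\}$ is a retained link with $j\prec i$, the index $\tau\in\{1,\dots,F+2\}$ names a receiving slot, and $c\in\{0,\dots,Q\}$. The *meeting point* of the offer is

$$x_j+\frac cQ\,(x_i-x_j).$$

Both endpoints can locate this point relative to their own states.

The negotiation consists of $Q$ runs of $T$ steps each. At the start of a run, each bidding slot puts all offers of its owner in a queue, in increasing order of meeting point. A queue has at most $\Lambda$ entries. Each step proceeds as follows.

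1. Every bidding slot with a nonempty queue broadcasts its first offer.
2. Every receiving slot considers the offers addressed to it by neighbors that its owner has not excluded. If there are any, it accepts one with the highest meeting point and broadcasts its choice. The two slots are *matched* in this step.
3. An offer that is not accepted is *rejected* and is removed from its queue. This includes offers addressed to a slot that does not exist.

If an accepted offer is not repeated in the next step of the same run, the recipient *excludes* its sender for the rest of the negotiation. Regular agents are never excluded.

The *fault-tolerant controller* is (3), (7) with $P=(F+1)^2$ and, on retained links,

$$w_{ij}=\varepsilon+\frac1{QT}\sum_{\text{steps}}(\text{number of matches between }i\text{ and }j). \tag{10}$$

Both endpoints hear the relevant broadcasts, so the weights are symmetric between regular agents. The whole computation takes $F+2QT=O(F^{15})$ rounds, and nothing is stored for later instants.

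### 6.2 Tracking at Optimal Connectivity

Fix a step and a level $\ell$. A slot of a regular agent is *covered* if it is matched and $\ell$ lies strictly between its owner's state and the meeting point.

Let $C$ be the set of regular agents all of whose slots directed toward $\ell$ are covered. These are the bidding slots for agents above $\ell$, and the receiving slots for agents below $\ell$. A retained crossing link is *exposed* if neither endpoint lies in $C$.

Let $D^*(\ell)$ be the value of (9) when each link is weighted by its number of matches in this step.

**Lemma 4.** Let Assumptions 2 and 3 hold with $K=2F+1$. In every step, $D^*(\ell)\ge1-(F+1)^2$. If no link is exposed, then $D^*(\ell)\ge1$.

*Proof.* Let $\ell>x^r$. The other case follows by exchanging bidding and receiving slots.

The term $X$ counts the receiving slots in $S$ that are matched with failed agents. Let $X'$ count those in $\mathcal H\setminus S$. A failed agent can broadcast at most $F+2$ offers and $F+2$ acceptances per step. Hence

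$$X+X'\le F(F+2)=(F+1)^2-1.$$

This proves the first bound. It also proves the second if $S$ contains a pinned agent. Assume from now on that $S$ has no pinned agent and that no link is exposed.

A covered slot is matched either along a crossing link or with a failed agent. A match along a crossing link covers at most one of its two slots. Consequently,

$$\text{number of covered slots}\le W+Y+X'.$$

If $|C|\ge F+1$, at least $(F+1)^2$ slots are covered. Then

$$D^*(\ell)=W+Y-X\ge(F+1)^2-(X+X')\ge1.$$

Now let $|C|\le F$. We claim that $C$ meets every crossing link. Otherwise, take a crossing link of largest span among those that avoid $C$. It is not retained, since no link is exposed. The list provided by Lemma 2 has $3F>|C\cup\mathcal B|$ members. It therefore yields a crossing link of larger span that avoids $C$, which is a contradiction.

It follows that $N(S\setminus C)\subseteq C\cup\mathcal B$ has at most $2F$ elements. By (1), $S\subseteq C$, and so $|S|\le F$.

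By Lemma 3, the set $S$ has $(F+2)|S|$ bidding slots and at most $(F+2)|S|-1$ receiving slots. All its bidding slots are covered. Thus $W+Y\ge(F+2)|S|\ge X+1$. $\square$

A run is called *clean* if no regular agent makes a new exclusion during it.

**Lemma 5.** At most $Fm$ runs are not clean. In a clean run, let $\{i,j\}$ be a retained link between regular agents, and let $g=|x_i-x_j|$. The length of the set of levels at which this link is exposed, averaged over the steps of the run, is at most $2g/Q$.

*Proof.* Each exclusion uses up a retained link from a failed agent to a regular agent below it. There are at most $Fm$ such links, which proves the first claim.

Let $i\succ j$. For a slot $\sigma$, let $y_\sigma$ be its meeting point if it is matched, and its owner's state otherwise. In a clean run, every offer accepted by $j$ is repeated. Hence $y_\tau$ is nondecreasing during the run for every receiving slot $\tau$ of $j$.

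Each bidding slot suffers at most $\Lambda$ rejections in a run. So agent $i$ suffers a rejection in at most $(F+2)\Lambda=T/Q$ steps. In those steps we bound the exposed length by $g$.

In any other step, each bidding slot $\sigma$ of $i$ is matched or has an empty queue. We claim that

$$y_\sigma\le y_\tau+g/Q \tag{11}$$

for every receiving slot $\tau$ of $j$. Suppose not. Since $x_j\le y_\tau$ and $y_\sigma\le x_i$, some offer $(j,\tau,c)$ has a meeting point $y$ with $y_\tau<y<y_\sigma$. Slot $\sigma$ made this offer earlier in the run, and it was rejected. At that step, $\tau$ accepted an offer with meeting point at least $y$. This contradicts the monotonicity of $y_\tau$.

If the link is exposed at $\ell$, then $\min_\tau y_\tau\le\ell\le\max_\sigma y_\sigma$. By (11), these levels have total length at most $g/Q$. Averaging over both kinds of step gives the bound. $\square$

We can now state the main result.

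**Theorem 2.** Let Assumptions 1–3 hold with $K=2F+1$. The fault-tolerant controller is local, with a radius that depends only on $F$, and it satisfies (4). If $\kappa\ge4M\bar d$, then for every switching of the network and every behavior of the failed agents,

$$x_i(t)=x^r(t)\quad\text{for all }i\in\mathcal H\text{ and all }t\ge4\sqrt M\,\|s(0)\|/\kappa.$$

With perturbed or sampled data, as in Lemma 1 and Remark 1, the bound (6) holds.

*Proof.* Locality follows from the number of rounds. Also $|v_i|\le(F+2)+\varepsilon m+(F+1)^2\le(F+2)^2\le\bar v$.

Let $G$ be the sum of $|x_i-x_j|$ over all retained links between regular agents. Lemma 4 implies that, in every step,

$$D^*(\ell)\ge1-(F+1)^2\min\{1,\ \text{number of exposed links}\}.$$

Integrate over $I$ and average over all $QT$ steps. In clean runs we use Lemma 5, and in the other runs we bound the minimum by $1$. This shows that the matches and the pinning terms contribute to (8) at least

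$$|I|-(F+1)^2\Big(\frac{Fm}{Q}|I|+\frac2QG\Big)=\frac78|I|-\varepsilon G.$$

Next consider the terms $\varepsilon$ in (10). The integral over $I$ of the number of retained crossing links equals $G$. At each level, at most $Fm$ retained links to failed agents pull $S$ away from the leader. These terms therefore contribute at least

$$\varepsilon G-\varepsilon Fm|I|=\varepsilon G-\frac14|I|.$$

Adding the two contributions gives $-s^Tv\ge\frac58|I|\ge\frac12\|s\|_\infty$. Thus (4) holds, and Lemma 1 completes the proof. $\square$

**Remark 2.** A failed agent may behave correctly for any length of time. Hence failures that begin after the settling time cause no transient in the regular agents, although the failed agents are never identified.

### 6.3 Accommodation of Process and Actuator Faults

Faults of the types treated by Khalili et al. (2015) need not be counted in $F$. Suppose that any number of regular agents suffer faults

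$$f_i=\psi_i(x_i)+\theta_iu_i,\qquad|\psi_i(x_i)|\le\alpha_i\bar\delta_i(x_i),\qquad\theta_i\in(-1,0]. \tag{12}$$

The function $\bar\delta_i\ge0$ is known and continuous, while the constants $\alpha_i$ and $\theta_i$ are unknown. Each agent measures its own state and replaces (3) by a standard adaptive bounding loop:

$$\dot\xi_i=\kappa v_i,\qquad e_i=x_i-\xi_i,\qquad u_i=-\hat c_i\rho_i\,\mathrm{sgn}(e_i),\qquad\dot{\hat c}_i=\rho_i|e_i|. \tag{13}$$

Here $\rho_i=|\phi_i|+\bar\eta+\bar\delta_i+\kappa\bar v$ and $\hat c_i(0)\ge0$. The signal $v_i$ is computed from the states $x$ as before.

**Theorem 3.** Let Assumptions 1–3 hold with $K=2F+1$, let $\kappa\ge4M\bar d$, and let the faults of the regular agents satisfy (12). Then (7), (10) and (13) keep $e_i$ and $\hat c_i$ bounded and give $x_i-x^r\to0$ for every regular agent.

*Proof.* Put $b_i=1+\theta_i$, $a_i=\max\{1,\alpha_i\}$ and $c_i=(a_i+1)/b_i$. Both before and after the fault,

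$$e_i\dot e_i\le(a_i-b_i\hat c_i)\rho_i|e_i|.$$

Hence $V_i=\frac12e_i^2+\frac{b_i}2(\hat c_i-c_i)^2$ satisfies $\dot V_i\le-\rho_i|e_i|\le-\kappa\bar v|e_i|$. So $e_i$ and $\hat c_i$ are bounded. Since $\dot\xi_i$ is bounded, there is no finite escape.

Both $V_i$ and $\hat c_i$ are monotone and bounded, so $e_i^2$ converges. Since $|e_i|$ is integrable, the limit is zero.

Finally, apply (6) to the errors $\xi_i-x^r$. The control is computed from their perturbation by $e_i$, so $\nu$ can be taken arbitrarily small. Thus $\xi_i-x^r\to0$, and therefore $x_i-x^r\to0$. $\square$

## 7. Necessity Results

In this section the regular agents satisfy $\dot x_i=u_i$, the leader is constant, and the network is fixed. A controller *guarantees tracking* if $x_i\to x^r$ for all regular agents, for every leader value, initial state and behavior of the failed agents. Controllers are assumed to be well posed, in the sense that their interconnections have solutions.

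Part 1 below is the classical connectivity bound (Dolev, 1982), proved by the covering method of Fischer et al. (1986). Parts 2 and 3 explain why our laws are discontinuous and use negotiated weights.

**Theorem 4.**

1. If a network is not $(2F+1)$-connected to the leader, no distributed controller guarantees tracking against $F$ failed agents. This holds even with memory, unlimited messages and knowledge of the graph.
2. For all $K$ and $r$, and all sufficiently large $M$, no local law of radius $r$ that is continuous in the states guarantees tracking against one failed agent on all $M$-agent networks that are $K$-connected to the leader.
3. For every $K\ge3$, some network that is $K$-connected to the leader has the following property. If the unpinned agents use $u_i=\sum_jk_{ij}\,\mathrm{sgn}(x_j-x_i)$, no choice of constant gains $k_{ij}=k_{ji}\ge0$ on its links guarantees tracking against two failed agents.

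*Proof of 1.* Let $A$ violate (1). Split $N(A)$ into disjoint sets $B_0$ and $B_1$, each of size at most $F$, and let $U$ be the set of remaining agents.

Build a system with one copy each of $A$, $B_0$ and $B_1$, and two copies $U_0,U_1$ of $U$, all running the controller. For $k=0,1$, the agents in $B_k\cup U_k$ take their inputs from $U_k$ in place of $U$. If pinned, they sense a leader at $k$.

The agents in $A\cup B_0\cup B_1\cup U_k$ then form an execution of the original network, with the leader at $k$ and with $B_{1-k}$ failed. The agents in $A$ would have to converge to both $0$ and $1$.

*Proof of 2.* Place the agents on a ring, and link each to the $K$ nearest agents on either side. This graph stays connected after the removal of fewer than $K$ agents. So any choice of $K$ pinned agents satisfies (1).

Fix an agent $i$. Pin $K$ agents more than $r$ hops from $i$, and put the leader at $1$. Let either no agent fail, or let one agent $b\ne i$ within $r$ hops of $i$ fail. Agent $b$ stays at an arbitrary point and sends the messages of a pinned agent whose leader is at $0$.

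If tracking is guaranteed, the regular states tend to $1$. By continuity $u_i$ has a limit, and this limit must be zero. By locality, an unpinned agent therefore applies zero control whenever, within $r$ hops, all unpinned agents are at $1$ and at most one agent is pinned to a leader at $0$.

Now pin $K$ agents that are pairwise more than $2r$ hops apart, put the leader at $0$, and let no agent fail. There is a solution in which all unpinned agents stay at $1$, however the pinned agents move. Hence tracking is not guaranteed.

*Proof of 3.* Let $A$ be a nonempty set of unpinned regular agents. Suppose that the total gain between $A$ and $\mathcal B$ is at least that between $A$ and $\mathcal H\setminus A$. By staying above $A$, the failed agents keep $\sum_{i\in A}x_i$ nondecreasing. Tracking then fails if $A$ starts above the leader. So the first total must always be strictly smaller than the second.

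Take $K$ pinned agents, and join each to the root of its own complete $K$-ary tree with $h$ levels. Add $K$ further agents and make them the common children of all leaves.

Remove fewer than $K$ agents. One added agent survives, and so does one whole tree with its pinned agent. Every surviving tree vertex is a leaf or has an intact child subtree, so it can reach the added agent. Each surviving added agent can reach the intact tree. Hence (1) holds.

Let a tree vertex have gain $w$ to its parent and total gain $w'$ to its children. Take $A$ to be this vertex, and let its parent and its most heavily weighted child fail. The condition above gives $w<(1-2/K)w'$. Summing level by level yields

$$W_0<(1-2/K)^hW_h,$$

where $W_0$ and $W_h$ are the total gains on the links of the pinned agents and of the added agents, respectively.

Next let the most heavily weighted added agent fail, and let $A$ consist of all other unpinned agents. This gives $W_h/K<W_0$. The two inequalities are incompatible when $h\ge\frac K2\ln K$. $\square$

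**Remark 3.** The last configuration in the proof of part 2 also stalls the bounded-hop rules that discard extreme values. Each unpinned agent sees at most one dissenting state and ignores it. With $K=2F+1$, Theorem 2 applies to the same network.

## 8. Conclusion

For undirected networks with broadcast faults, a local memoryless sliding-mode law tracks a moving leader at connectivity $2F+1$. On fixed graphs no controller can do with less. Graph robustness is therefore not required by local feedback as such, whereas continuous local laws fail at every fixed connectivity.

Three questions are left open. The first is how few rounds suffice at connectivity $2F+1$. The second is whether the gain must grow with the number of agents. The third is whether local memoryless laws can reach the same threshold on directed graphs, or when a failed agent can send different messages to different neighbors.
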